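# Approximating Metric Magnitude by Subsets: The Optimal Ratio Is $(\log k)^{1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude counts the effective number of points in a point cloud. A natural way to estimate it, and to choose a diverse sample, is to select $k$ points whose magnitude is as large as possible. Magnitude is not submodular, so the classical guarantee for greedy selection does not apply. We determine how well this problem can be approximated in Euclidean space of arbitrary dimension. Greedy selection of single points can lose a factor polynomial in $k$. Greedy selection of *pairs* loses only $O(\sqrt{\log k}\,\log\log k)$, with no assumption on the data. This is nearly optimal: a polynomial-time algorithm with ratio $o(\sqrt{\log k/\log\log k})$ would refute the randomized Almost-Exponential Time Hypothesis. The same threshold governs the number of extra points needed to come within a constant factor of the optimum. The upper bound follows from a new dimension-free inequality between optimal transport and the energy that defines magnitude.

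## 1 Introduction

Magnitude is an invariant of metric spaces that treats distant points as distinct and nearby points as partly overlapping (Leinster 2013). It first appeared as a measure of biological diversity (Solow and Polasky 1994). It is now also used to describe datasets, learned representations and training trajectories.

Two lines of work lead to the same optimization problem. In diversity optimization, one wants the $k$ points of largest magnitude (Ulrich 2012). In machine learning, Andreeva et al. (2025) proposed replacing a large point cloud by a small subset of similar magnitude. They proved that magnitude is submodular on the real line, so that greedy selection achieves a $1-1/e$ fraction of the optimum there. They also showed that submodularity fails in high dimension, although greedy selection did well in their experiments. This leaves open what can be guaranteed for general Euclidean data. We know of no earlier ratio better than order $k$ that is independent of both the dimension and the smallest distance.

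**Our contributions.** We show that the best ratio achievable in polynomial time is $(\log k)^{1/2+o(1)}$. The upper bound is unconditional, and the lower bound assumes the hardness of 3SAT.

Section 3.1 shows that a new algorithm is needed. On one family of point sets, greedy selection, Discrete Centers and Iterative Normalization all lose a polynomial factor. The two selection methods miss close pairs of points that are valuable together and of little value separately.

Section 3.2 shows that pairs are essentially the only obstacle. If a set of $k$ points increases magnitude by some amount, then one of its pairs provides at least a $1/\big(k(\log k)^{1/2+o(1)}\big)$ share of that increase. Section 3.3 gives the resulting algorithm. It achieves ratio $O(\sqrt{\log k}\log\log k)$ with $k$ points, and a $1-\varepsilon$ fraction of the optimum with $O(\varepsilon^{-1}k\sqrt{\log k}\log\log k)$ points.

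Section 4 shows that the exponent $1/2$ is optimal in both guarantees. The next section fixes definitions, Section 5 discusses related work, and the Appendix contains all proofs.

## 2 Technical Background

Throughout, $X\subset\mathbb R^D$ is a set of $n$ points with the Euclidean metric. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 Metric Magnitude

The similarity matrix $\zeta_{xy}=e^{-|x-y|}$ is positive definite. For $w,f:X\to\mathbb R$, write
$$\sigma(w)=\sum_xw_x,\qquad \langle w,f\rangle=\sum_xw_xf(x),\qquad \|w\|_\zeta^2=\langle w,\zeta w\rangle .$$
We call $\|w\|_\zeta^2$ the *energy* of $w$.

**Definition 1 (Weighting and magnitude).** The weighting of $S\subseteq X$ is the vector $w_S$ supported in $S$ with $\zeta w_S=1$ on $S$. The magnitude of $S$ is $\mathrm{Mag}(S)=\sigma(w_S)=\|w_S\|_\zeta^2$, with $\mathrm{Mag}(\emptyset)=0$.

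Completing the square gives the standard formulas
$$\mathrm{Mag}(S)=\max_w\big(2\sigma(w)-\|w\|_\zeta^2\big)=\max_{w\ne0}\frac{\sigma(w)^2}{\|w\|_\zeta^2},\tag{1}$$
where $w$ is supported in $S$. In particular, magnitude is monotone under inclusion.

### 2.2 Subset Selection

**Definition 2 (Selection problem).** Let $\mathrm{OPT}_k=\max\{\mathrm{Mag}(S):S\subseteq X,\ |S|\le k\}$. An algorithm has ratio $\rho$ if it returns at most $k$ points of magnitude at least $\mathrm{OPT}_k/\rho$.

Our bounds use the functions
$$L=2+\min(D,\ln k),\qquad \alpha=\sqrt L\,\ln L,\qquad \gamma(k)=\sqrt{\ln k/\ln\ln k}.$$

### 2.3 The Transport Norm

**Definition 3 (Atoms and transport norm).** The *atoms* of $S$ are the vectors $\delta_x$ and $(\delta_x-\delta_y)/\sqrt{|x-y|}$, for distinct $x,y\in S$. For $w$ supported in $S$, let $\|w\|_S$ be the minimum of $\sum_a|\beta_a|$ over all representations $w=\sum_a\beta_a a$ by atoms of $S$.

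This is a Kantorovich–Rubinstein norm. Creating or deleting unit mass costs $1$, and moving it a distance $d$ costs $\sqrt d$. Every atom has energy at most $2$.

## 3 Approximation Algorithms

We first examine the existing methods. We then give a substitute for submodularity and the algorithm that it suggests.

### 3.1 Limits of the existing algorithms

Andreeva et al. (2025) study the following three methods.

- *Greedy selection* repeatedly adds the point that increases magnitude most. We break ties at random.
- *Discrete Centers* builds nested nets of radii $1,2,4,\dots$ and lists their points from the coarsest net downward.
- *Iterative Normalization* starts from $w\equiv1$, repeatedly sets $w_x\gets w_x/(\zeta w)_x$, and reports $\sigma(w)$.

**Theorem 1.** *There is $c>0$ such that, for arbitrarily large $k$, some Euclidean set $X$ with $k\le n\le k^4$ has the following properties.*

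*(a) With probability at least $1-2/k$, the first $k$ greedy points have magnitude at most $n^{-c}\,\mathrm{OPT}_k$.*

*(b) The first $k$ Discrete Centers have magnitude at most $n^{-c}\,\mathrm{OPT}_k$.*

*(c) After every update, Iterative Normalization reports at most $n^{-c}\,\mathrm{Mag}(X)$.*

The construction develops their example of points on coordinate axes. We use $\Theta(\log k)$ radii, and give a few points a very close twin on the same axis.

### 3.2 A transport inequality and diminishing returns

The matrix $\zeta$ can have arbitrarily small eigenvalues, so energy does not control the size of the weights. Our main structural result is that it does control their transport norm.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every $S\subset\mathbb R^D$ with $|S|\le k$ and every $w$ supported in $S$,*
$$\|w\|_S^2\le C_0\,k\,\alpha\,\|w\|_\zeta^2 .$$
*In unrestricted dimension, $\alpha$ cannot be replaced by a function that is $o(\gamma(k))$.*

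For a monotone submodular function, the gain from $k$ elements is at most $k$ times the best gain from one of them. Magnitude has nearly this property if points are replaced by pairs.

**Corollary 3.** *If $A\subseteq B\subseteq X$ and $1\le|B|\le k$, then*
$$\mathrm{Mag}(B)-\mathrm{Mag}(A)\le 2C_0k\alpha\max_{x,y\in B}\big(\mathrm{Mag}(A\cup\{x,y\})-\mathrm{Mag}(A)\big).$$

### 3.3 Greedy pair selection algorithm

> **Algorithm 1: Greedy pair selection**
>
> **Input:** the set $X$ and a number of rounds $t$.
>
> 1. Set $S_0=\emptyset$.
> 2. For $i=1,\dots,t$, choose $x,y\in X$ maximizing $\mathrm{Mag}(S_{i-1}\cup\{x,y\})$, and set $S_i=S_{i-1}\cup\{x,y\}$.
> 3. Return $S_t$.

**Theorem 4.** *For every finite $X\subset\mathbb R^D$ and all $k,t\ge1$,*
$$\mathrm{Mag}(S_t)\ge\frac{t}{t+8C_0k\alpha}\,\mathrm{OPT}_k .$$
*Given $\zeta$, each round takes $O(n^2)$ arithmetic operations.*

For $k\ge2$, taking $t=\lfloor k/2\rfloor$ gives ratio $O(\alpha)$. This is $O(\sqrt{\log k}\log\log k)$ in every dimension, and $O(\sqrt D\log(D+1))$ for every $k$. Taking $t=\lceil 8C_0k\alpha/\varepsilon\rceil$ gives $(1-\varepsilon)\mathrm{OPT}_k$.

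The sequence $S_t$ does not depend on $k$. Thus, whenever some small subset approximates $\mathrm{Mag}(X)$, a slightly longer prefix of this one sequence does so too.

## 4 Hardness of Approximation

We use the Almost-Exponential Time Hypothesis of Manurangsi (2026), extended to randomized algorithms. It states that, for every $\eta>0$, 3SAT with $n_0$ clauses cannot be decided with bounded error in time $2^{O(n_0^{1-\eta})}$.

**Theorem 5.** *There is $c>0$ with the following property. Fix either of these guarantees:*

*(a) $|S|\le k$ and $\mathrm{Mag}(S)\ge \mathrm{OPT}_k/(c\gamma(k))$;*

*(b) $|S|\le c\gamma(k)\,k$ and $\mathrm{Mag}(S)\ge\mathrm{OPT}_k/2$.*

*Suppose a randomized polynomial-time algorithm, given $X\subset\mathbb Q^D$ and any sufficiently large $k$, returns such a set $S\subseteq X$ with probability at least $2/3$. Then 3SAT with $n_0$ clauses can be decided with bounded error in time $2^{O(n_0^{0.92})}$.*

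Under the hypothesis, Algorithm 1 is therefore optimal up to a factor $O((\log\log k)^{3/2})$.

The square root has a simple source. On the unit sphere, $e^{-|x-y|}$ is a power series in $\langle x,y\rangle$, and its coefficients of degree above $j$ sum to about $j^{-1/2}$. Weights that cancel all polynomials of degree at most $j$ can therefore save a factor $\sqrt j$ in energy. Well-arranged sets of $k$ points allow $j$ to be nearly $\log k$. The reduction produces such an arrangement when the formula is satisfiable, and prevents it from being useful otherwise.

## 5 Related work

The closest work is Andreeva et al. (2025), discussed above. Emmerich, Pereverdieva and Deutz (2026) proved that exact selection is NP-hard even in the plane. Asao and Gomi (2025) proved $\mathrm{Mag}(S)\le|S|$ for spaces of negative type, so a single point achieves ratio $k$. Huntsman, Thomas and Ukawu (2026) study scalable computation of the magnitude of the whole set.

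Selection is also a sparse regression problem. The guarantees of Das and Kempe (2018) apply, but their lower bound on the submodularity ratio is a sparse eigenvalue of $\zeta$, which tends to zero as two points approach. Meckes (2015) compares magnitude with its version for nonnegative weights, with a constant depending on the dimension. Transport and kernel distances have been compared by Modeste and Dombry (2024), with exponents depending on the dimension. Theorem 2 instead depends on the size of the support.

Several ideas in our proofs have earlier sources. The step from an atomic norm bound to a greedy convergence rate is classical (Jones 1992; Barron et al. 2008). Averaging a random nearest-point map is familiar from Lipschitz extension (Lee and Naor 2005). Our reduction starts from Manurangsi's graph and subsamples it in the spirit of Chalermsook et al. (2017). Manurangsi, Rubinstein and Schramm (2021) obtained a gap like that of Lemma 7 from a planted clique assumption.

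## 6 Conclusion

Euclidean magnitude has approximate diminishing returns with respect to pairs. This makes a simple greedy algorithm nearly optimal, in any dimension and at any scale. It remains open to remove the $\log\log k$ factors and to weaken the complexity assumption. Our results concern the worst case, and we have not evaluated the algorithm experimentally.

## Appendix: Proofs of theorems

### A.1 Gaussian mixtures

We use the classical identity
$$e^{-d}=\int_0^\infty e^{-ud^2}\,d\nu(u),\qquad d\nu=(4\pi)^{-1/2}u^{-3/2}e^{-1/(4u)}\,du .$$
It gives
$$\|w\|_\zeta^2=\int G_u(w)\,d\nu(u),\qquad G_u(w)=\sum_{x,y}w_xw_ye^{-u|x-y|^2}\ge0.\tag{2}$$
For $s\ge1$, we have $\nu[s,\infty)\ge c/\sqrt s$ and $\int\min(1,u/s)\,d\nu\le C/\sqrt s$.

For $T\ge1$, let $\mathbb E_T$ denote expectation under the probability measure $e^{T-uT^2}d\nu(u)$. Then
$$\mathbb E_Te^{-su}=e^{T-\sqrt{T^2+s}},\qquad \mathbb E_Tu=\frac1{2T},\qquad \mathrm{Var}_T(u)=\frac1{4T^3}.\tag{3}$$

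**Lemma 6.** *Suppose $|x|^2=T^2/2+t_x$ with $t_x\ge0$ for all $x\in X$. Put $F_w(u)=\sum_xw_xe^{-ut_x}$. If $w=\sum_iw_i$, where the $w_i$ are supported in mutually orthogonal subspaces, then*
$$0\le\|w\|_\zeta^2-e^{-T}\mathbb E_TF_w^2\le\sum_i\|w_i\|_\zeta^2 .$$
*If the points supporting $w$ are pairwise orthogonal, the middle expression is at least $\|w\|_2^2/2$.*

*Proof.* Write
$$e^{-u|x-y|^2}=e^{-u|x|^2}e^{-u|y|^2}\big(1+(e^{2u\langle x,y\rangle}-1)\big)$$
and integrate against $\nu$. Both terms are positive semidefinite, and the first gives $e^{-T}\mathbb E_TF_w^2$. The second is therefore dominated by $\zeta$. It vanishes on orthogonal pairs, and its diagonal entries are $1-e^{-\sqrt2|x|}\ge1/2$. ∎

### A.2 Proof of Theorem 1

Let $T$ be large, and put $q=\lceil\theta T\rceil$, $k=\lceil e^{BT}\rceil$ and $\delta=k^{-3/4}$. Here $\theta\le1/32$ is a small constant and $B$ is a large one. The constants $C$ below do not depend on them.

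Consider the $2q$ *offsets* $iT$ and $iT+\delta$, for $0\le i<q$. A point of offset $t$ has squared norm $T^2/2+t$ and lies on a positive coordinate axis.

- For each offset, take $k^3$ *single* points, each on its own axis.
- For each $i$, take $\lfloor k/2q\rfloor$ further axes. Each carries two *twins*, of offsets $iT$ and $iT+\delta$.

Under $\mathbb E_T$, the variable $U=2Tu$ has density $\sqrt{T/2\pi}\,U^{-3/2}e^{-T(U-1)^2/(2U)}$.

**Points on distinct axes have small magnitude.** Let $S$ have at most $k$ points, on distinct axes, and let $w$ be supported in $S$. Rounding offsets down to multiples of $T$ gives a polynomial $P$ of degree less than $q$ with
$$P(1)=\sigma(w),\qquad |F_w(u)-P(e^{-uT})|\le u\delta\sqrt k\,\|w\|_2\le u\|w\|_2 .$$
Lemma 6 and (3) give $\mathbb E_TP(e^{-uT})^2\le Ce^T\|w\|_\zeta^2$.

As $U$ ranges over $[1,1+\sqrt{q/T}]$, the variable $e^{-uT}$ covers an interval $I\subset[0,1]$ of length at least $c\sqrt{q/T}$. Its density there is at least $e^{-q}$. Expand $P$ in the Legendre polynomials of $I$. The standard Legendre polynomial of degree $p$ is bounded by $(2|s|)^p$ for $|s|\ge1$, so Cauchy–Schwarz gives $P(1)^2\le(C/|I|)^{2q}\int_IP^2$. By (1),
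$$\mathrm{Mag}(S)\le e^T(CT/q)^q.\tag{4}$$

**The twins have large magnitude.** List the offsets as $t_1,\dots,t_{2q}$. Put $u_0=1/(2T)$ and
$$c_p=\prod_{p'\ne p}(t_p-t_{p'})^{-1},\qquad \omega_p=\frac{c_pe^{u_0t_p}}{\sum_{p'}c_{p'}e^{u_0t_{p'}}}.$$
Let $w$ spread the weight $\omega_p$ evenly over the twins of offset $t_p$. Then $\sigma(w)=1$, and $w$ uses at most $k$ points.

The Hermite–Genocchi formula for divided differences gives a random variable $\tau\in[0,qT]$ such that, for all $s$,
$$\sum_pc_pe^{st_p}=\frac{s^{2q-1}}{(2q-1)!}\,\mathbb Ee^{s\tau}.\tag{5}$$
Taking $s=u_0-u$ and $s=u_0$ shows that $|F_w(u)|\le|1-U|^{2q-1}$. By (3), $\mathbb E_Te^{s(U-1)}\le e^{s^2/T}$ for $|s|\le T/4$. Using $s=\pm\sqrt{qT}$ and $|z|^p\le(p/|s|)^pe^{|sz|}$ gives
$$\mathbb E_TF_w^2\le(Cq/T)^{2q-1}.$$

Let $\omega,\omega'$ be the weights of the offsets $iT$ and $iT+\delta$. Their coefficients satisfy
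$$|c_p|\le\delta^{-1}(2/T)^{2q-2}\big(i!\,(q-1-i)!\big)^{-2}.$$
With (5), this gives $|\omega|,|\omega'|\le e^{CT}/\delta$. Moreover,
$$\frac{\omega'}{\omega}=-e^{u_0\delta}\prod_{i'\ne i}\frac{(i-i')T-\delta}{(i-i')T+\delta}=-1+O(\delta),$$
so $|\omega+\omega'|\le e^{CT}$. Twins $x,x'$ are at distance at most $\delta$. Hence
$$\omega\delta_x+\omega'\delta_{x'}=(\omega+\omega')\delta_x+\omega'(\delta_{x'}-\delta_x)$$
has energy at most $e^{CT}/\delta$.

The energies of $w$ on the separate axes therefore sum to at most $e^{CT}/(k\delta)=e^{CT}k^{-1/4}$. For large $B$, this is at most $e^{-2T}\le e^{-T}(q/T)^{2q}$. By Lemma 6 and (1),
$$\mathrm{OPT}_k\ge e^T\big(T/(Cq)\big)^{2q-1}.$$
For small $\theta$, this exceeds both (4) and $e^{T+q}$ by a factor at least $e^q\ge n^c$.

**The algorithms.** While greedy selection has chosen only singles, each twin is tied with at least $k^3-k$ unused singles. The probability that it chooses a twin within $k$ steps is at most $k^2/(k^3-k)\le2/k$. So (4) proves (a).

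A net of radius $1$ contains exactly one point from each axis, and there are more than $k$ axes. So (4) also proves (b).

For positive $w$, we have $(\zeta w)_x\ge e^{-\operatorname{diam}X}\sigma(w)$. The updated weights thus sum to at most $e^{\operatorname{diam}X}\le e^{T+q}$, which proves (c). ∎

### A.3 Proof of Theorem 2

The linear program defining $\|w\|_S$ has at most $k$ equality constraints. Fix an optimal representation $w=\sum_{a\in\mathcal A}\beta_aa$ with $|\mathcal A|\le k$. By duality, there is $f:S\to[-1,1]$ with
$$|f(x)-f(y)|\le\sqrt{|x-y|},\qquad\langle w,f\rangle=\|w\|_S .$$
Give an atom on two points the length $d_a=|x-y|$, and give $\delta_x$ the length $1$. We split $f$ into scales and replace each piece by a bounded operator of small rank.

**Step 1: smoothing.** For $z\in\mathbb R^D$, let $\varphi(z)$ be the value of $f$ at the point of $S$ nearest to $z$, with ties broken in a fixed order. For $x\in S$, put
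$$\Gamma_x(g)=\max\Big(0,\ \max_{y\in S\setminus\{x\}}\frac{\langle g,y-x\rangle}{|y-x|}\Big).$$
If $y$ is nearest to $x+\rho g$, then $|y-x|^2\le2\rho\langle g,y-x\rangle$. Therefore
$$|\varphi(x+\rho g)-f(x)|\le\sqrt{2\rho\,\Gamma_x(g)}.\tag{6}$$
For a standard Gaussian vector $g$, we have $\mathbb E\Gamma_x\le\min(\sqrt D,\sqrt{2\ln k})\le\sqrt{2L}$. Since $\Gamma_x$ is $1$-Lipschitz, Gaussian concentration gives
$$\Pr(\Gamma_x>\sqrt{2L}+s)\le e^{-s^2/2}\qquad(s\ge0).\tag{7}$$

Fix $\theta\in[1,2]$ and put $\rho_l=\theta2^{-l}$ for $l\ge0$. Let $v_x^l\in L^2(\mathbb R^{2D})$ be the square root of the density of $(x+\rho_lg,\ x+2\rho_lg')$, where $g,g'$ are independent standard Gaussians. These unit vectors satisfy
$$\langle v_x^l,v_y^l\rangle^2=e^{-u_l|x-y|^2},\quad u_l=\frac5{16\rho_l^2},\qquad\|v_x^l-v_y^l\|\le\frac{|x-y|}{\rho_l}.$$
For a self-adjoint operator $Q$ at level $l$, write $Q^\sharp(x)=\langle v_x^l,Qv_x^l\rangle$. Functions act as multiplication operators.

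Define $\psi_0(z,z')=\varphi(z)$, and $\psi_l(z,z')=\varphi(z)-\varphi(z')$ for $l\ge1$. The sum of the $\psi_l^\sharp$ telescopes, so (6) gives
$$f=\sum_{l\ge0}\psi_l^\sharp\quad\text{on }S.$$

**Step 2: the effect of one scale on one atom.** Put $\eta_{a,l}=\min(\sqrt{\rho_l/d_a},\sqrt{d_a/\rho_l})$. If $\|Qv_x^l\|\le s\sqrt{\rho_l}$ for all $x\in S$, then
$$|\langle a,Q^\sharp\rangle|\le2s\,\eta_{a,l}.\tag{8}$$
For an atom on two points, this follows from
$$|Q^\sharp(x)|\le s\sqrt{\rho_l},\qquad |Q^\sharp(x)-Q^\sharp(y)|\le2s\sqrt{\rho_l}\,\|v_x^l-v_y^l\|.$$
For $\delta_x$, it follows from the first bound and $\rho_l\le2$.

Summing geometric series gives $\sum_l\eta_{a,l}\le7$. Similarly, the terms with $\eta_{a,l}<\eta$ sum to at most $7\eta$.

**Step 3: truncation.** Let $\Lambda=C_1L^{1/4}$, and let $\bar\psi_l$ be $\psi_l$ truncated to $[-\Lambda\sqrt{\rho_l},\Lambda\sqrt{\rho_l}]$. For $C_1\ge1$, we have $\bar\psi_0=\psi_0$.

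For $l\ge1$, put $\Gamma=\max(\Gamma_x(g),\Gamma_x(g'))$. By (6), $|\psi_l(x+\rho_lg,x+2\rho_lg')|\le4\sqrt{\rho_l\Gamma}$. Hence
$$\|(\psi_l-\bar\psi_l)v_x^l\|^2\le16\rho_l\,\mathbb E\big[\Gamma\,\mathbf 1_{\{16\Gamma>C_1^2\sqrt L\}}\big]\le\rho_l/56^2 .$$
The last inequality holds by (7), uniformly in $L$, when $C_1$ is a large absolute constant. By (8),
$$\sum_l|\langle a,(\psi_l-\bar\psi_l)^\sharp\rangle|\le1/4.\tag{9}$$

**Step 4: reducing the rank.** Call $a\in\mathcal A$ *active* at level $l$ if $\eta_{a,l}\ge1/(112\Lambda)$. Let $V_l$ be the set of points in the atoms active at level $l$. Each atom is active at $O(\ln L)$ levels, so
$$\sum_l|V_l|\le Ck\ln L .$$
Let $\Pi_l$ project orthogonally onto the span of $\{v_x^l:x\in V_l\}$, and put $Q_l=\Pi_l\bar\psi_l\Pi_l$. This operator has rank at most $|V_l|$ and norm at most $\Lambda\sqrt{\rho_l}$.

On $V_l$ we have $Q_l^\sharp=\bar\psi_l^\sharp$. So only inactive levels introduce an error, and (8) gives
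$$\sum_l|\langle a,(\bar\psi_l-Q_l)^\sharp\rangle|\le4\Lambda\cdot\frac7{112\Lambda}=\frac14\qquad(a\in\mathcal A).\tag{10}$$
Multiplying (9) and (10) by $|\beta_a|$ and summing over $\mathcal A$, we obtain
$$\tfrac12\|w\|_S\le\sum_l\langle w,Q_l^\sharp\rangle .$$

**Step 5: summing the scales.** The operator $M_l=\sum_xw_x\,v_x^l\otimes v_x^l$ has squared Hilbert–Schmidt norm $G_{u_l}(w)$. Thus
$$\langle w,Q_l^\sharp\rangle=\operatorname{tr}(Q_lM_l)\le\Lambda\sqrt{|V_l|\,\rho_l\,G_{u_l}(w)}.$$
Cauchy–Schwarz now gives
$$\|w\|_S^2\le C\Lambda^2k\ln L\sum_l\rho_lG_{u_l}(w).$$
Average this over $\theta$, with $\log_2\theta$ uniform on $[0,1]$. The average of the last sum is
$$\frac1{\ln2}\int_0^2G_{5/(16\rho^2)}(w)\,d\rho=C\int_{5/64}^\infty G_u(w)\,u^{-3/2}du\le C\|w\|_\zeta^2,$$
by (2). Since $\Lambda^2\ln L=C_1^2\alpha$, the inequality follows. The assertion about $o(\gamma(k))$ is proved after Lemma 8. ∎

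### A.4 Proofs of Corollary 3 and Theorem 4

Put $\kappa=C_0k\alpha$. For $A\subseteq X$, let $f_A=1-\zeta w_A$. Let $a$ be an atom supported in $\{x,y\}$. Substituting $w_A+\frac12\langle a,f_A\rangle a$ into (1), and using $\|a\|_\zeta^2\le2$, gives
$$\mathrm{Mag}(A\cup\{x,y\})-\mathrm{Mag}(A)\ge\tfrac12\langle a,f_A\rangle^2 .$$
If $w\ne0$ is supported in a set $B$ of at most $k$ points, then some atom of $B$ has $|\langle a,f_A\rangle|\ge|\langle w,f_A\rangle|/\|w\|_B$. By Theorem 2,
$$\max_{x,y\in B}\big(\mathrm{Mag}(A\cup\{x,y\})-\mathrm{Mag}(A)\big)\ge\frac{\langle w,f_A\rangle^2}{2\kappa\|w\|_\zeta^2}.\tag{11}$$

For Corollary 3, take $w=w_B-w_A$. Then $\zeta w=f_A$ on $B$, so
$$\langle w,f_A\rangle=\|w\|_\zeta^2=\mathrm{Mag}(B)-\mathrm{Mag}(A).$$
The corollary follows from (11), and is trivial if $w=0$.

For Theorem 4, let $w$ be the weighting of an optimal set. Put $M=\mathrm{OPT}_k$ and $e_t=1-\mathrm{Mag}(S_t)/M$. While $e_t>0$, Cauchy–Schwarz gives
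$$\langle w,f_{S_t}\rangle\ge M-\sqrt{M\,\mathrm{Mag}(S_t)}\ge Me_t/2 .$$
By (11), $e_{t+1}\le e_t-e_t^2/(8\kappa)$. So $1/e_t$ starts at $1$ and grows by at least $1/(8\kappa)$ per round while $e_t$ stays positive. Thus $e_t\le8\kappa/(t+8\kappa)$.

To implement the algorithm, maintain $f_{S_t}$ and the Schur complement $\zeta'$ of the block of $\zeta$ indexed by $S_t$. The gain from a set $P$ of one or two new points is $f^{\mathsf T}(\zeta'_{PP})^{-1}f$, where $f=f_{S_t}|_P$. It takes constant time to evaluate. Adding a point is one step of Gaussian elimination, which takes $O(n^2)$ operations. ∎

### A.5 Proof of Theorem 5

We use four published results. Here $\hom(F,G)$ is the number of graph homomorphisms from $F$ to $G$.

1. **Dinur (2007).** A 3SAT formula with $n_0$ clauses can be transformed in polynomial time into one with $N\le n_0\operatorname{polylog}n_0$ variables, each in a bounded number of clauses. Satisfiability is preserved (the *yes case*). Otherwise every assignment violates a constant fraction of the clauses (the *no case*).
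2. **Manurangsi (2026, Lemma 9 and equation (1)).** For such a formula and $CN^{3/4}\le\ell\le N/2$, there is an explicit graph $G$ on the $2^\ell\binom N\ell$ assignments to $\ell$ variables. In the yes case, it has a clique of size $\binom N\ell$. In the no case, for a constant $\lambda>0$ and all $t$,
$$\hom(K_{t,t},G)\le2^{4N}\Big(2^{-\lambda\ell^2/N}\tbinom N\ell\Big)^{2t}.$$
3. **Galvin and Tetali (2004).** If $F$ is a $\Delta$-regular bipartite graph on $t$ vertices, then $\hom(F,G)\le\hom(K_{\Delta,\Delta},G)^{t/(2\Delta)}$.
4. **Pyber (1985).** A graph with $t\ge2$ vertices and at least $C\Delta^2t\log t$ edges has a $\Delta$-regular subgraph.

We may assume that $N$ is large. Set
$$R=\lfloor N^{1/96}\rfloor,\qquad j=R^2,\qquad r=R^8,\qquad\ell=\lfloor N/r^2\rfloor,\qquad m=r^{31j+1}.$$
A *color* is an element of $[r]\times[r^{30}]$.

#### The graph

For each color, sample $N2^\ell$ vertices of $G$ independently and uniformly. Let $H$ be the colored graph on the samples, with adjacency inherited from $G$.

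**Lemma 7.** *The following holds with probability $1-o(1)$. In the yes case, $H$ has a clique with one vertex of every color. In the no case, every set of at most $2^r$ vertices can be ordered so that each has at most $r^{12}$ later neighbors.*

*Proof.* In the yes case, a color misses the large clique with probability at most $e^{-N}$. The first hits of the $r^{31}$ colors are independent and uniform in that clique. They are therefore distinct with probability $1-o(1)$.

In the no case, put $\Delta=r^5$. There are at most $t^{\Delta t}$ labelled $\Delta$-regular graphs on $t$ vertices. By results 2 and 3, the expected number of $\Delta$-regular bipartite subgraphs of $H$ on $t\le2^r$ vertices is at most
$$\big(2^{r\Delta}\,r^{31}N\,2^{2N/\Delta-\lambda\ell^2/N}\big)^t .$$
Here $r\Delta=\Theta(N^{1/2})$, $N/\Delta=\Theta(N^{7/12})$ and $\ell^2/N=\Theta(N^{2/3})$. So the sum over $t$ is $o(1)$.

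Every graph has a bipartite subgraph with at least half its edges. By result 4, every subgraph of $H$ on at most $2^r$ vertices then has a vertex of degree $O(\Delta^2r)\le r^{12}$. Removing such vertices one at a time gives the order. ∎

#### The code

A *word* is a set of $r$ colors, one for each first coordinate. To a word $a$ we associate the unit vector $z_a=\mathbf 1_a/\sqrt r$. Let $G_u^0$ be the form in (2) for these points.

**Lemma 8.** *Choose $m$ words and labels $y_a\in\{0,1\}$ independently and uniformly. With probability at least $0.9$, both statements below hold, and (i) holds with probability $1-o(1)$.*

*(i) Any $t\le r^{12}$ of the words cover at least $t(r-3j)$ colors. In particular, two words share at most $6j$ colors.*

*(ii) There is $b\in\mathbb R^m$ with*
$$\sum_ab_a=0,\qquad\sum_ab_ay_a=1,\qquad\|b\|_2^2\le\frac8m,\qquad\int G_u^0(b)\,d\nu\le\frac C{mR}.$$

*Proof.* Reveal the colors of $t$ words one at a time. Each repeats an earlier color with conditional probability at most $t/r^{30}$. So (i) fails with probability at most
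$$\sum_{t\le r^{12}}m^t\binom{rt}{3jt}\Big(\frac t{r^{30}}\Big)^{3jt}\le\sum_{t\ge1}(mr^{-51j})^t=o(1).$$

Now fix the words. Let $V\subset\mathbb R^m$ consist of the values of polynomials of degree at most $j$ at the points $z_a$. These points have the same coordinate sum, so monomials of degree exactly $j$ span $V$. Thus $\dim V\le r^{31j}=m/r$.

Let $P$ project onto $V^\perp$. The vector $y-\frac12\mathbf 1$ has mean zero, covariance $I/4$ and squared norm $m/4$. Also $P\mathbf 1=0$. By Markov's inequality, $\|Py\|_2^2\ge m/8$ with probability at least $1-2/r$.

The similarity matrix of the $z_a$ has entries $\sum_pc_p\langle z_a,z_{a'}\rangle^p$, where $c_p=\int e^{-2u}(2u)^p/p!\,d\nu$. The projection $P$ annihilates the terms with $p\le j$. The other terms form a positive semidefinite matrix with diagonal entries
$$\sum_{p>j}c_p\le\int\min(1,2u/j)\,d\nu\le C/R,$$
by Markov's inequality for a Poisson variable. So $Py$ has expected energy at most $Cm/R$. After increasing $C$, this bound holds with probability at least $0.95$. Take $b=Py/\|Py\|_2^2$. ∎

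This also completes the proof of Theorem 2. The points $z_a$ are at mutual distance at least $1$, so $y$ pairs to at most $1$ in absolute value with every atom. Hence $b$ has transport norm at least $1$ and energy at most $C/(mR)$, while $R=\Theta(\gamma(m))$.

Let $\mathcal K$ be the set of $r$-cliques of $H$ whose color set is one of the chosen words. For $K\in\mathcal K$, let $y_K$ be the label of its word, and let $z_K=\mathbf 1_K/\sqrt r\in\mathbb R^{V(H)}$.

**Lemma 9.** *In the no case, assume the conclusions of Lemmas 7 and 8(i). If $w$ is supported on $s\le2^r/r$ members of $\mathcal K$, then*
$$|\langle w,y\rangle|\le\sqrt s\,\Big[\Big(\sum_{K,K'}w_Kw_{K'}\langle z_K,z_{K'}\rangle^{40}\Big)^{1/2}+\frac{6j}r\|w\|_2\Big].$$

*Proof.* Order the vertices of these cliques as in Lemma 7. For a vertex $v$, list the words that have at least $3j+2$ colors among the colors of its later neighbors. Any $t$ listed words cover at most $r^{12}+t(r-3j-2)$ colors. For $t=r^{12}$ this contradicts Lemma 8(i), so each list has fewer than $r^{12}$ words.

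Define $\psi(v_1,\dots,v_{20})=y_a$ if $a$ is the only word on the list of $v_1$ that contains the colors of $v_2,\dots,v_{20}$. Otherwise set $\psi=0$.

Draw the $v_i$ independently and uniformly from one of our cliques $K$. Its word is on the list of $v_1$ unless $v_1$ is among its last $3j+2$ vertices. Some other listed word passes the test with probability at most $r^{12}(6j/r)^{19}\le1/r$. Hence $|\mathbb E\psi-y_K|\le6j/r$.

Viewing $\psi$ as a diagonal operator, we have $\mathbb E\psi=\langle z_K^{\otimes20},\psi z_K^{\otimes20}\rangle$. Compressing $\psi$ to the span of these $s$ vectors preserves these values and gives Hilbert–Schmidt norm at most $\sqrt s$. The first term of the bound follows as in Step 5 of A.3. The errors contribute at most $(6j/r)\|w\|_1\le(6j/r)\sqrt s\,\|w\|_2$. ∎

#### The point set

Put
$$T=\sqrt{2(R^2+1)},\qquad J=\lceil T^3e^T\rceil,\qquad k=Jm,\qquad\epsilon=\lceil(mR)^{1/4}\rceil^{-2}.$$
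Then $\epsilon^2=\Theta(1/(mR))$ and $\ln k=\Theta(R^2\ln R)$. So $T$ and $\gamma(k)$ are both $\Theta(R)$.

The set $X$ consists of the rational points
$$x_{i,K}=R\,e_i+z_K^{(i)}+\sqrt\epsilon\,y_K\,e_{i,K}\qquad(i\in[J],\ K\in\mathcal K).$$
Here $z_K^{(i)}$ lies in the $i$th copy of $\mathbb R^{V(H)}$. These copies and the unit vectors $e_i,e_{i,K}$ are mutually orthogonal. We call the points with a fixed $i$ a *block*, and give $x_{i,K}$ the label $y_K$.

Lemma 6 applies with $t_x=\epsilon y_x$, and
$$F_w(u)=\sigma(w)-(1-e^{-u\epsilon})\langle w,y\rangle.\tag{12}$$
Put $\eta=\mathbb E_T(1-e^{-u\epsilon})$. By (3), $\epsilon/(4T)\le\eta\le\epsilon/(2T)$.

**Yes case: $\mathrm{OPT}_k\ge cTe^T$.** The clique of Lemma 7 supplies one member of $\mathcal K$ for each word, with the same inner products as the $z_a$. Use the corresponding $m$ points in every block.

By Lemma 8(ii), some word $a_0$ has label $0$. On each block, place the weights $w_i=(\delta_{a_0}+b/\eta)/J$. Their sum $w$ has $\sigma(w)=1$ and $\langle w,y\rangle=1/\eta$. By (12) and (3),
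$$\mathbb E_TF_w^2=\frac{\mathrm{Var}_T(e^{-u\epsilon})}{\eta^2}\le\frac{\epsilon^2\,\mathrm{Var}_T(u)}{\eta^2}\le\frac4T .$$

We next bound the energy of $b$ within a block. Let $by$ denote the entrywise product. Then
$$G_u(b)=G_u^0\big(b-(1-e^{-u\epsilon})\,by\big)+\sum_ab_a^2(1-e^{-2u\epsilon y_a}).$$
The $z_a$ are at mutual distance at least $1$, so
$$G_u^0(by)\le\|b\|_2^2+e^{-u}\|b\|_1^2\le8/m+8e^{-u}.$$
It follows that
$$G_u(b)\le2G_u^0(b)+16\epsilon^2u^2e^{-u}+\frac{32}m\min(1,u\epsilon).$$
Integrating, and using $\sqrt\epsilon\le1/R$, gives
$$\|b\|_\zeta^2\le C\Big(\frac1{mR}+\epsilon^2+\frac{\sqrt\epsilon}m\Big)\le C\epsilon^2 .$$
Hence $\sum_i\|w_i\|_\zeta^2\le CT^2/J\le Ce^{-T}/T$. Lemma 6 gives $\|w\|_\zeta^2\le Ce^{-T}/T$, and (1) proves the claim.

**No case: if $|S|\le hk$ with $1\le h\le R$, then $\mathrm{Mag}(S)\le Che^T$.** Note that $|S|\le2^r/r$. Let $w$ be supported in $S$.

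Distinct points of $X$ have squared distance at least $2/r$. For $u\ge r^2$, diagonal dominance therefore gives $G_u(w)\ge\|w\|_2^2/2$. By (2),
$$\|w\|_2^2\le Cr\|w\|_\zeta^2.\tag{13}$$

Again by (2), there is $u\in[1,2]$ with $G_u(w)\le C\|w\|_\zeta^2$. Put $w'_x=e^{-u\epsilon y_x}w_x$. The matrix $e^{2u\langle x,x'\rangle}$ is the entrywise product of three positive semidefinite matrices, one for each summand of $x_{i,K}$. Retain only the term of degree $40$ in the second and the constant term in the third. The Schur product theorem gives
$$G_u(w)\ge\frac{e^{-2u}(2u)^{40}}{40!}\sum_i\sum_{K,K'}w'_{i,K}w'_{i,K'}\langle z_K,z_{K'}\rangle^{40}.$$
Apply Lemma 9 in each block and sum by Cauchy–Schwarz. Since $j/\sqrt r\le1$, inequality (13) controls the error term. We obtain
$$|\langle w,y\rangle|=e^{u\epsilon}|\langle w',y\rangle|\le C\sqrt{|S|}\,\|w\|_\zeta .$$

Lemma 6, (12) and Jensen's inequality give $|\sigma(w)-\eta\langle w,y\rangle|\le e^{T/2}\|w\|_\zeta$. By (1),
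$$\mathrm{Mag}(S)\le2e^T+C\eta^2hJm\le2e^T+Ch\,Te^T\epsilon^2m\le Che^T .$$

#### Deciding the formula

We have $|\mathcal K|\le m(N2^\ell)^r=2^{O(N^{11/12})}$. So $X$ can be constructed, and the assumed algorithm run, in time $2^{O(N^{11/12})}\le2^{O(n_0^{0.92})}$.

Take $h=1$ for guarantee (a) and $h=c\gamma(k)$ for guarantee (b). Recall that $T$ and $\gamma(k)$ are $\Theta(R)$. If the constant $c$ in the theorem is small enough, then $h\le R$, and a successful output in the yes case has magnitude at least twice the bound of the no case. By (13), the magnitude of the output can be evaluated to this accuracy in polynomial time.

Accept if the output has at most $hk$ points and its computed magnitude exceeds $3/2$ times the bound of the no case. This accepts with probability at least $1/2$ in the yes case and $o(1)$ in the no case. A constant number of repetitions gives bounded error. ∎
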